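\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Note}
\newtheorem{example}{Example}

\title{Counting regions of $D$-decomposition: a linear-algebraic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P(s,k)$ be a complex polynomial of degree $t$ in $s$ and of degree at most $d$ in $n$ real parameters, with $t,d\ge1$. Suppose that the real and imaginary parts of $P(j\omega,k)$ have no common factor involving $\omega$. Using theorems of Warren, Harnack and B\'ezout, Vasil'ev showed that the $D$-decomposition of $P$ has at most $6(4td+4d)^n$ regions, and at most $(q^2+q+2)/2$ regions, with $q=2td+2d$, when $n=2$. We obtain both estimates from one short argument that uses none of these theorems. We pick a minimum point of an auxiliary function in each region and show that polynomials of low degree can take arbitrary values at these points. The first estimate improves to $(4td)^n$, and in the second one may take $q=2td$.
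\end{abstract}
\maketitle

\section{Introduction}

Consider a linear system
$$
\dot x=A(k)x
$$
whose matrix depends polynomially on a vector of parameters $k\in\R^n$. It is asymptotically stable exactly when all roots of its characteristic polynomial $P(s,k)$ lie in the open left half-plane. For a discrete system $x_{i+1}=A(k)x_i$ the unit disc plays the role of the half-plane. The substitution
\begin{equation}\label{eq:cayley}
P(s,k)\longmapsto (s-1)^tP\Big(\frac{s+1}{s-1},k\Big),\qquad t=\deg_sP,
\end{equation}
reduces the discrete problem to the continuous one, so we work in continuous time.

As $k$ moves, the number of stable roots can change only when a root meets the imaginary axis or the leading coefficient vanishes. The parameters at which this happens cut $\R^n$ into root invariant regions. This partition is the $D$-decomposition of Yu.\,I.~Neimark \cite{Nei}. E.\,N.~Gryazina and B.\,T.~Polyak \cite{GP} estimated the number of regions for families with one or two parameters entering affinely. O.\,O.~Vasil'ev \cite[Theorems 1 and 2]{Vas} treated dependence of any degree $d$. Under a coprimality condition, recalled in Section~2, he obtained the bounds
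\begin{equation}\label{eq:vas}
6(4td+4d)^n\qquad\text{and, for $n=2$,}\qquad \frac{q^2+q+2}{2},\quad q=2td+2d.
\end{equation}

Both proofs in \cite{Vas} use a resultant to enclose the border of the regions in a hypersurface $h=0$, and we keep this idea. The difficulty is to count the components of $\{h\neq0\}$. For the first bound, \cite{Vas} quotes a theorem of H.\,E.~Warren \cite{War}. For the second, it shows that a plane curve of degree $\delta$ leaves at most $(\delta^2+\delta+2)/2$ components. That proof uses Harnack's theorem for singular curves, B\'ezout's theorem and a study of the points where branches meet. The same planar bound appears in the theory of nodal domains; see P.~B\'erard, P.~Charron and B.~Helffer \cite{BCH}, and J.~Leydold \cite{Ley} for its counterpart on the sphere.

The shortest earlier route known to us in general dimension is the critical point method, used by J.~Milnor \cite{Mil64} and by Warren. One finds a critical point of a suitable function in each component, and bounds the number of all complex critical points by a theorem of B\'ezout type. Recent versions are the routing functions of H.~Hong et al.\ \cite{HRSS} and the count of P.~Breiding, B.~Sturmfels and K.~Wang \cite[Corollary 8]{BSW}. That count includes saddles and non-real points. In the plane it gives $\delta^2+1$, which is about twice too large for the second bound in \eqref{eq:vas}.

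We choose the points in essentially the same way as \cite{HRSS}, but we count only minima, and we count them by comparing dimensions. Two known tools make this possible. The first is the multivariate Bezoutian, a determinant that vanishes at pairs of distinct zeros of a polynomial map; see \cite{BCRS,BMP}. The second is the real form of the Croot--Lev--Pach lemma \cite{CLP}, which F.~Petrov and C.~Pohoata \cite[Theorem 1.2]{PP} introduced for sets with few distances. What we need of each takes a few lines and is proved below.

The closest earlier argument is the proof of the Petrovskii--Oleinik inequalities \cite{PO} in the form given by A.\,G.~Khovanskii \cite{Kho}. There the Euler--Jacobi formula shows that a quadratic form attached to a vector field vanishes on polynomials of low degree. Our count can be viewed as a dual version of this, in which non-real zeros and zeros at infinity never enter. We have not found it applied to the number of regions elsewhere. Beyond calculus and elementary algebra, the proof uses only Sard's theorem for maps between spaces of equal dimension, and even that can be avoided. Singular, reducible and unbounded borders need no separate treatment.

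Section 2 contains the proofs. Theorem~\ref{th:1} alone implies both bounds in \eqref{eq:vas} for $t,d\ge1$. A small change in its proof gives the sharp bound for plane curves, and the estimates for matrix families follow. Section 3 gives two examples.

\section{Bounds for the number of root invariant regions}

Let $P(s,k)=a_t(k)s^t+\dots+a_0(k)$, where the $a_i$ are complex polynomials of total degree at most $d$ in $k\in\R^n$ and $a_t\not\equiv0$. We assume $n,t,d\ge1$; the degenerate cases are dealt with in Note~\ref{note:deg}. With $j^2=-1$, write
$$
P(j\omega,k)=P_1(\omega,k)+jP_2(\omega,k),
$$
where $P_1$ and $P_2$ have real coefficients. The hypothesis of \cite{Vas} is
\begin{equation}\tag{C}\label{eq:C}
\text{$P_1$ and $P_2$ have no common divisor of positive degree in $\omega$.}
\end{equation}
The \emph{regions of $D$-decomposition} are the connected components of
$$
\Omega=\{k\in\R^n:\ a_t(k)\ne0\ \text{ and }\ P(j\omega,k)\ne0\text{ for all }\omega\in\R\}.
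$$
This set is open, by continuity of the roots. If one prefers to merge adjacent regions with the same number of stable roots, the count can only decrease.

We use Sard's theorem in the following form \cite[\S\S2--3]{Mil65}. If $F$ is a smooth map from an open subset of $\R^n$ to $\R^n$, then almost every $a\in\R^n$ is a regular value, that is, the Jacobian matrix $F'(x)$ is invertible whenever $F(x)=a$.

\begin{theorem}\label{th:1}
Suppose that \eqref{eq:C} holds. Then the number of regions of $D$-decomposition is at most
$$
\binom{ntd+n}{n}\ \text{ for even $n$},\qquad 2\binom{ntd+n}{n}\ \text{ for odd $n$}.
$$
In both cases it is at most $(4td)^n$.
\end{theorem}

\begin{proof}
\emph{Step 1: the resultant.} Consider the linear map $(u,v)\mapsto uP_1+vP_2$, from pairs of polynomials in $\omega$ of degree less than $t$ to polynomials of degree less than $2t$. Its determinant $h(k)$ in the monomial bases is a real polynomial of degree at most $\delta=2td$.

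If $a_t(k)=0$, the image does not contain $\omega^{2t-1}$. If $P(j\omega_0,k)=0$ for a real $\omega_0$, every polynomial in the image vanishes at $\omega_0$. In both cases $h(k)=0$, so $\{h\ne0\}\subseteq\Omega$.

By \eqref{eq:C} and Gauss's lemma, $P_1$ and $P_2$ are coprime over the field $\R(k)$. One of them, say $P_1$, has degree exactly $t$ in $\omega$. Over this field $uP_1+vP_2=0$ forces $P_1\mid v$, hence $v=u=0$. Therefore $h\not\equiv0$.

Each region is open, so it contains a point of $\{h\ne0\}$, and with it a whole component of $\{h\ne0\}$. It suffices to count these components.

\smallskip
\emph{Step 2: a point in each component.} On $\{h\ne0\}$ put
$$
\varphi(x)=\frac{|x|^2}{2}-\log|h(x)|,\qquad F(x)=\nabla\varphi(x)=x-\frac{\nabla h(x)}{h(x)}.
$$
Replacing $h(x)$ by $h(x+a)$ replaces $F(x)$ by $F(x+a)-a$. By Sard's theorem we may therefore assume that $0$ is a regular value of $F$.

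The function $\varphi$ tends to $+\infty$ at infinity and at the zeros of $h$, so it attains a minimum on each component. Choose one minimum point $p$ in each. Then $F(p)=0$, and the Hessian $F'(p)$ is positive semidefinite and invertible, so $\det F'(p)>0$. The map
$$
V(x)=h(x)F(x)=h(x)\,x-\nabla h(x)
$$
is polynomial of degree at most $\delta+1$, and $V'(p)=h(p)F'(p)$. Thus, at each chosen point,
\begin{equation}\label{eq:sign}
V(p)=0,\qquad \det V'(p)\ \text{ is nonzero and has the sign of }h(p)^n.
\end{equation}

\smallskip
\emph{Step 3: counting the points.} The entries of the matrix
$$
M(x,y)=\int_0^1V'\big(y+\tau(x-y)\big)\,d\tau
$$
are polynomials of total degree at most $\delta$ in $(x,y)$, and
\begin{equation}\label{eq:M}
M(x,y)(x-y)=V(x)-V(y),\qquad M(x,x)=V'(x).
\end{equation}
For distinct chosen points $p,r$, the matrix $M(p,r)$ sends $p-r\neq0$ to $0$, so $\det M(p,r)=0$. Hence, for any finite set $S$ of chosen points and any real numbers $c_p$,
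\begin{equation}\label{eq:key}
\sum_{p,r\in S}c_pc_r\det M(p,r)=\sum_{p\in S}c_p^2\det V'(p).
\end{equation}

Suppose that $h^n$ has the same sign at all points of $S$, and that $|S|>\binom{ntd+n}{n}$. This binomial coefficient is the number of monomials of degree at most $ntd$ in $n$ variables. So there are numbers $c_p$, not all zero, with
$$
\sum_{p\in S}c_p\,p^\alpha=0\qquad\text{for all multi-indices $\alpha$ with }|\alpha|\le ntd.
$$
A monomial $x^\alpha y^\beta$ of $\det M$ contributes to the left side of \eqref{eq:key} a multiple of
$$
\Big(\sum_{p\in S}c_p\,p^\alpha\Big)\Big(\sum_{r\in S}c_r\,r^\beta\Big).
$$
One of the two factors is zero, because $|\alpha|+|\beta|\le n\delta=2ntd$. So the left side of \eqref{eq:key} vanishes. By \eqref{eq:sign} the right side does not, a contradiction.

Thus each sign of $h^n$ occurs on at most $\binom{ntd+n}{n}$ components, and for even $n$ only one sign occurs. Finally,
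\[
2\binom{ntd+n}{n}=2\prod_{i=1}^n\frac{ntd+i}{i}\le2(td)^n\binom{2n}{n}\le(4td)^n.\qedhere
\]
\end{proof}

Both bounds in \eqref{eq:vas} follow. The first is larger than $(4td)^n$. For $n=2$ and $q=2td+2d$, the theorem gives
$$
\binom{2td+2}{2}\le\binom q2<\frac{q^2+q+2}{2}.
$$

In the plane, a different choice of $M$ gives the exact maximum for an arbitrary curve. The following statement is Lemma 1 of \cite{Vas}.

\begin{lemma}\label{lem:1}
Let $h$ be a nonzero real polynomial in two variables of degree at most $\delta$, where $\delta\ge1$. Then $\{h\ne0\}\subseteq\R^2$ has at most $(\delta^2+\delta+2)/2$ components. Equality holds when $h=0$ consists of $\delta$ lines in general position.
\end{lemma}

\begin{proof}
Step 2 applies to any nonzero $h$, and \eqref{eq:key} holds for any matrix $M$ that satisfies \eqref{eq:M}. Let the column $g(x,y)$ and the matrix $H(x,y)$ be the averages of the gradient and of the Hessian of $h$ over the segment from $y$ to $x$. Their entries are polynomials of degrees at most $\delta-1$ and $\delta-2$ respectively, and
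$$
g^{T}(x-y)=h(x)-h(y),\qquad H\,(x-y)=\nabla h(x)-\nabla h(y).
$$
It follows that $M=h(x)I+L$, with $L=y\,g^T-H$, satisfies \eqref{eq:M}. As these are $2\times2$ matrices,
$$
\det M=h(x)\big(h(x)+\tr L\big)+\det L.
$$
Here $h(x)+\tr L$ has degree at most $\delta$. In $\det L$ the two products $y_1y_2g_1g_2$ cancel and every other term contains an entry of $H$, so $\deg\det L\le2\delta-2$.

Let $E$ be the space spanned by $h$ and the polynomials of degree at most $\delta-1$. Then $\det M$ is a sum of products $f_1(x)f_2(y)$ with $f_1\in E$ or $f_2\in E$. This is clear for the monomials of $\det L$. The remaining terms are multiples of $h(x)x^\alpha y^\beta$ with $|\alpha|+|\beta|\le\delta$, and for them either $|\beta|\le\delta-1$ or $\alpha=0$.

If $|S|>\dim E$, take numbers $c_p$, not all zero, with $\sum_{p\in S}c_pf(p)=0$ for all $f\in E$. The left side of \eqref{eq:key} is then zero, while the right side is positive by \eqref{eq:sign}. So the number of components is at most $\dim E\le\delta(\delta+1)/2+1$.

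For lines in general position, the $i$-th line adds $i$ components, which gives $1+\delta(\delta+1)/2$ in total.
\end{proof}

\begin{theorem}\label{th:2}
Suppose that $n=2$ and that \eqref{eq:C} holds. Then the number of regions of $D$-decomposition is at most
$$
\frac{\delta^2+\delta+2}{2},\qquad \delta=2td.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:1} to the polynomial $h$ of Step 1.
\end{proof}

This includes the case of one complex parameter $k_1+jk_2$.

\begin{rem}\label{note:deg}
If $t=0$, take $h=|a_0|^2$ and $\delta=2d$ in Step 1. The proofs then give the same bounds as for $t=1$, namely $(4d)^n$ and $2d^2+d+1$. So \eqref{eq:vas} holds for $t=0$ as well. If $d=0$, nothing depends on $k$ and there is at most one region. This case is tacitly excluded in \cite{Vas}, since the first expression in \eqref{eq:vas} is then zero.
\end{rem}

\begin{rem}
Sard's theorem is only a convenience. It is enough to find nondegenerate local minima in any finite list of components, and these can be treated one at a time. Take a minimum point $p$ of $\varphi$ in the next component and add $\varepsilon|x-p|^2$ to $\varphi$. This makes $p$ nondegenerate. For small $\varepsilon>0$ the earlier nondegenerate local minima persist, by the implicit function theorem. At the end, a translation and a dilation bring the quadratic term back to $|x|^2/2$ plus a constant.
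\end{rem}

We turn to matrix families. In discrete time, the $D$-decomposition is understood as that of the transformed polynomial \eqref{eq:cayley}.

\begin{corollary}
Let $A(k)$ be a $t\times t$ matrix whose entries are complex polynomials of degree at most $d$ in $k\in\R^n$, where $d\ge1$. Suppose that \eqref{eq:C} holds for its characteristic polynomial or, in discrete time, for the transform \eqref{eq:cayley} of that polynomial. Then there are at most $(4t^2d)^n$ regions of $D$-decomposition. For $n=2$ there are at most $(\delta^2+\delta+2)/2$, where $\delta=2t^2d$.
\end{corollary}

\begin{proof}
Both $\det(sI-A(k))$ and its transform are nonzero, of degree at most $t$ in $s$ and at most $td$ in $k$. Apply Theorems~\ref{th:1} and~\ref{th:2}, or Note~\ref{note:deg} if the degree in $s$ drops to zero.
\end{proof}

\section{Families with two parameters: examples}

\begin{example}
Let $P=k_1s+k_2$. The regions are the four open quadrants, and up to sign $h(x)=x_1x_2$. Here $F(x)=(x_1-1/x_1,\ x_2-1/x_2)$, so the chosen points are $(\pm1,\pm1)$. On pairs of these points the determinant from Lemma~\ref{lem:1} reduces to
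$$
\det M(x,y)=(1+x_1y_1)(1+x_2y_2),
$$
which is $4$ for $x=y$ and $0$ otherwise. The space $E$ has the basis $1,x_1,x_2,x_1x_2$, and its dimension equals the number of regions.
\end{example}

\begin{example}
Let $\ell_1,\dots,\ell_{2d}$ be real affine functions on $\R^2$ whose zero lines are in general position, and let
$$
P=\ell_1\cdots\ell_d\,s+\ell_{d+1}\cdots\ell_{2d}.
$$
Condition \eqref{eq:C} holds because $P_1=\ell_{d+1}\cdots\ell_{2d}$ is nonzero and does not involve $\omega$. The set $\Omega$ is the complement of the $2d$ lines, so there are $2d^2+d+1$ regions. Thus Theorem~\ref{th:2} is sharp for $t=1$ and every $d$.
\end{example}

\section{Conclusions}

Under condition \eqref{eq:C}, the general and the planar estimates of \cite{Vas} both follow from the identity \eqref{eq:key} and a count of monomials, with smaller constants than before. The same identity gives the sharp bound for the complement of a plane curve.

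We do not claim that the bound of Theorem~\ref{th:2} is attained for $t\ge2$, or that Theorem~\ref{th:1} is optimal. For large $n$, B\'ezout's theorem applied to the system $V=0$ gives the smaller number $(2td+1)^n$.

\end{document}
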